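# A Varying-Discount Approach to Recover World Models from Optimal Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that achieve many temporal-logic goals are known to encode the transition kernel of their environment. For the standard tasks of reinforcement learning, the known answer is negative: with $n$ states, the optimal actions for all state–action rewards at one discount factor can leave an $n(n-1)$-dimensional family of kernels undetermined. We show that varying the discount factor removes this obstruction, and we determine how many values are needed. The analysis treats discounting as Laplacian smoothing and adapts the varying smoothing parameter of Kreusser, Osher and Wang [arXiv:1901.06827]. Any $n$ discount factors determine the kernel up to an exogenous part that no state–action reward can detect. This number is sharp, although two suffice for almost every kernel. For a model that plans with regret $\varepsilon$ at all effective horizons up to $H$, the optimal number of discount factors is $\Theta(\log H\,\log(H/\varepsilon))$, uniformly in the number of states. The recovery tolerates suboptimal agents and takes polynomial time.

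## 1 Introduction

Reinforcement learning (RL) is usually posed as the discounted control problem

$$\max_\pi V^\pi(s),\qquad V^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big].\tag{1}$$

The environment has $n\ge2$ states, $m\ge2$ actions and a transition kernel $P(s'\mid s,a)$. A *task* consists of a reward $r$ and a discount factor $\gamma\in(0,1)$, whose effective horizon is $h_\gamma=1/(1-\gamma)$. An *agent* assigns a stationary, possibly randomized, policy to each task. If $P$ can be read off from the actions of every competent agent, then there is no model-free route to competence on these tasks.

Richens et al. [12] proved such a statement for agents that achieve deep compositions of temporal-logic goals; see [3, 8] for extensions. These goals depend on the whole history and are not of the form (1). The same authors suggest that other families of simple tasks should also force a world model [12, Section 4].

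For the family (1), the obstacle is that different kernels can induce the same behavior [4]. Letcher et al. [7] recover $P$ from the numerical $Q$-values of sufficiently many rewards. They also show that for a single reward, even the $Q$-values at all discount factors may not suffice [7, Proposition 12]. Batra [1] retains only the optimal actions, at a fixed discount factor. Rewards $r(s,a,s')$, which can pay directly for a particular transition, then identify almost every kernel. Rewards $r(s,a)$ leave a family of dimension $n(n-1)$ around every positive kernel.

Thus neither many rewards at one horizon nor many horizons for one reward are enough. These results leave open whether the tasks (1) force a world model when both vary, and how many horizons this takes. We settle both questions.

Our starting point comes from nonconvex optimization. Laplacian smoothing gradient descent [11] preconditions the gradient by $(I-\sigma L)^{-1}$. Kreusser, Osher and Wang [6] let $\sigma$ vary in order to avoid saddle points. Their idea is that the undesirable subspace rotates with $\sigma$, so that every new value imposes a new linear constraint until only the $\sigma$-independent directions remain. A value function is a Laplacian smoothing of the reward, and we apply this mechanism to the model errors that an agent cannot notice.

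### 1.1 Our Contribution

Throughout, $\Gamma=\{\gamma_1,\dots,\gamma_k\}\subset(0,1)$ is a set of $k$ distinct discount factors.

**A universal list of simple tasks.** Our tasks reward one goal state and charge for actions. We extract a model from the agent's choices on $O(kn^2m\log(2/\delta))$ such tasks, where $\delta$ is its regret, by solving one linear program.

**Determining the ambiguity region.** The *ambiguity region* $\mathcal P_\Gamma$ is the set of kernels in which a given agent that is optimal in $P$ on $\Gamma$ is also optimal. We describe it exactly. For positive $P$,

$$\dim\mathcal P_\Gamma=(n-1)\dim\mathcal N_{k-1},$$

where $\mathbb R^n=\mathcal N_0\supset\mathcal N_1\supset\cdots$ is a chain that does not depend on the values of the discount factors. It decreases strictly until it reaches the space $\mathcal W$ of state features whose expected evolution the agent cannot influence. We prove a stable version for agents with regret. For almost every kernel with $n\ge4$ and $m<n$, we also show that rewards depending on the state alone suffice.

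**Counting horizons in large environments.** The chain can be as long as the state space is large. Nevertheless, $O(\log H\log(H/\varepsilon))$ discount factors force a model that plans with regret $\varepsilon$ for every reward and every horizon up to $H$. A matching lower bound holds for all choices of discount factors and all extraction procedures.

### 1.2 Notation

We write $\|\cdot\|$ for the maximum norm and for the induced matrix norm, which is the largest $\ell_1$ norm of a row. The all-ones vector is $\mathbf 1$, and $e_s$ is a coordinate vector. A kernel is a row-stochastic matrix in $\mathbb R^{nm\times n}$ with rows $P_{s,a}$.

We fix a default action $a_0$ and set $(Ev)(s,a)=v(s)$ and $(Sr)(s)=r(s,a_0)$. The matrices

$$M=SP,\qquad C=P-EM$$

describe the default dynamics and the effect of deviating from them. They satisfy $SC=0$, $C\mathbf 1=0$ and $\|C\|\le2$.

### 1.3 Organization

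Section 2 motivates and states the extraction algorithm. Section 3 computes the ambiguity region and gives three extensions. Section 4 contains the matching bounds on the number of discount factors. Two examples are worked out in Section 5, and Section 6 concludes.

## 2 Algorithm

### 2.1 Discounting as Laplacian smoothing

The default policy has value $R_\gamma Sr$, where $R_\gamma=(I-\gamma M)^{-1}$ and $\|R_\gamma\|\le h_\gamma$. With the Laplacian $L=M-I$,

$$(1-\gamma)R_\gamma=(I-\sigma L)^{-1},\qquad \sigma=\frac{\gamma}{1-\gamma}.$$

Changing the horizon therefore changes the smoothing parameter. Define

$$D_\gamma=E-\gamma P,\qquad G_\gamma=\gamma CR_\gamma,\qquad T_\gamma=I-D_\gamma R_\gamma S=I-ES+G_\gamma S.\tag{2}$$

The last equality follows from $D_\gamma R_\gamma=E-G_\gamma$. The vector $T_\gamma r$ is the advantage function of the default policy. Since $SD_\gamma=R_\gamma^{-1}$, we have $\ker T_\gamma=\operatorname{range}D_\gamma$. Consequently, every kernel $P'$ satisfies

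$$T_\gamma(E-\gamma P')=-\gamma\,T_\gamma(P'-P).\tag{3}$$

We use two standard facts. Adding the shaping term $D_\gamma w$ to a reward adds $w$ to the value of every policy [10]. Also, by the Bellman equation, $w$ is the optimal value for $r$ if and only if

$$r=D_\gamma w+A\quad\text{with}\quad\max_aA(s,a)=0\ \text{ for all }s.\tag{4}$$

The optimal actions are then the zeros of $A$.

### 2.2 Motivation for varying the discount factor

Take two states and two actions. A kernel is then a vector $p\in[0,1]^4$ listing the probabilities of moving to state 2 from $(1,a_0),(1,a_1),(2,a_0),(2,a_1)$.

#### 2.2.1 Ambiguity for a fixed discount factor

Compare

$$p=\tfrac14(1,3,1,3)\qquad\text{and}\qquad p'=\tfrac1{16}(1,7,9,15).$$

The first environment forgets its current state, while the second tends to remain in it. For a state reward $g$, the advantage of $a_1$ in either state equals $g(2)-g(1)$ multiplied by

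$$\frac\gamma2\quad\text{for }p,\qquad\frac{3\gamma}{8-4\gamma}\quad\text{for }p'.$$

At $\gamma=1/2$ both factors equal $1/4$. The two kernels then have the same matrix $T_\gamma$, hence the same shaping terms. By (4), they have the same optimal actions for every reward.

#### 2.2.2 Removal of the ambiguity by a second discount factor

At $\gamma=2/3$ the factors are $1/3$ and $3/8$, so the environments can be told apart. Geometrically, the perturbations of $p$ that are invisible at $\gamma$ form the plane

$$\operatorname{range}D_\gamma=\operatorname{span}\{\mathbf 1,\ (0,0,1,1)-\gamma p\}.$$

This plane rotates about the line spanned by $\mathbf 1$, and two such planes meet only in that line. The picture is the one drawn for attraction regions in [6]. There, the parameter values act in succession on a moving iterate. Here they constrain the same vector simultaneously, and no theorem of [6] is needed.

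### 2.3 Multi-discount extraction

**Definition 1.** An agent is *$\delta$-optimal on $\Gamma$* if, for all $r$ and all $\gamma\in\Gamma$, its policy satisfies $\|V^*-V^\pi\|\le\delta\|r\|$.

We assume $0\le\delta\le1$. Fix $\gamma$, a vector $g$ with $\|g\|\le1$, a pair $(s,a)$ with $a\ne a_0$, and a price $b\in[-2h_\gamma,2h_\gamma]$. The corresponding *probe* has reward $Eg$ minus an action cost. The cost is $0$ for the default action, $b$ for the pair $(s,a)$, and $2h_\gamma$ for all other pairs. The agent *accepts* if it plays $a$ in $s$ with probability greater than $1/2$.

For $\delta>0$, the algorithm has two steps.

1. For each $\gamma\in\Gamma$, each $(s,a)$ with $a\neq a_0$, and each goal $g=e_{s'}$, bisect the price interval $\lceil\log_2(2/\delta)\rceil$ times. Keep the upper half if the agent accepts the midpoint, and the lower half otherwise. Store the final midpoint as entry $((s,a),s')$ of a matrix $\hat G_\gamma$. Its remaining rows are zero.
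2. Return a kernel $\hat P$ that minimizes $\max_{\gamma\in\Gamma}\|(I-ES+\hat G_\gamma S)(E-\gamma\hat P)\|$.

**Remark 1.** Step 2 is a linear program of polynomial size. All queries belong to a fixed list of at most $4kn^2m/\delta$ tasks that does not depend on $P$. The guarantees for $\hat P$ need the regret bound only on this list. Extraction through binary choices follows [12], and it was observed in [1] that exactly optimal actions reveal advantages.

## 3 Varying the Discount Factor Can Identify the World Model

We measure the *mismatch* of a candidate kernel $P'$ by

$$\mu(P')=\max_{\gamma\in\Gamma}\|T_\gamma(P'-P)\|.$$

We first bound the mismatch by the regret, and then determine which kernels have zero or small mismatch.

### 3.1 The ambiguity region

**Lemma 1.** Let the agent be $\delta$-optimal at $\gamma$, with $\delta>0$. For every $\|g\|\le1$, the bisection in Step 1 estimates $(G_\gamma g)(s,a)$ with error at most $7h_\gamma^2\delta$.

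*Proof.* Write $h=h_\gamma$ and $x=(G_\gamma g)(s,a)-b$. A probe has $\|r\|\le3h$, so the agent's regret is at most $3h\delta$. Replacing $r$ by $T_\gamma r$ does not change the regret of any policy. The new reward is $0$ on default actions and $x$ at $(s,a)$. It is nonpositive elsewhere because $\|G_\gamma\|\le2h$. All values below refer to this reward.

Suppose $x<0$ and the agent accepts. Then $V^*=0$ and $V^\pi(s)\le x/2$, so $|x|\le6h\delta$.

Suppose $x>0$ and the agent does not accept. We have $V^*\ge0$ and $V^*(s)\ge x$. At every other state, $V^*\le\gamma\max V^*$, so the maximum is attained at $s$. Hence every action $a'\ne a$ has $Q^*(s,a')\le\gamma V^*(s)$. It follows that

$$V^\pi(s)\le\sum_{a'}\pi(a'\mid s)Q^*(s,a')\le V^*(s)-\frac{x}{2h},$$

and so $x\le6h^2\delta$.

The target therefore always lies within $6h^2\delta$ of the current interval. The final interval has half-length at most $h\delta$. ∎

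**Lemma 2.** Let the agent be $\delta$-optimal on $\Gamma$ in $P$, and put $c_\Gamma=28\,(\max_{\gamma\in\Gamma}h_\gamma^2)/\min\Gamma$.

(a) If $\delta>0$, then $\mu(\hat P)\le nc_\Gamma\delta$.

(b) If the agent is also $\delta$-optimal on $\Gamma$ in $P'$, then $\mu(P')\le c_\Gamma\delta$.

(c) For any $\gamma\in(0,1)$ with $T_\gamma(P'-P)=0$, the kernels $P$ and $P'$ have the same optimal actions for all rewards at $\gamma$.

*Proof.* Let $h=\max_{\gamma\in\Gamma} h_\gamma$. Every kernel $P'$ satisfies $\|S(E-\gamma P')\|\le2$.

(a) Lemma 1 gives $\|\hat G_\gamma-G_\gamma\|\le\xi:=7nh^2\delta$. By (3), the objective of Step 2 at any kernel $P'$ is within $2\xi$ of $\max_\gamma\gamma\|T_\gamma(P'-P)\|$. The objective is thus at most $2\xi$ at $P$, and hence also at $\hat P$. This gives $\gamma\|T_\gamma(\hat P-P)\|\le4\xi$.

(b) An optimal agent is $\delta$-optimal for every $\delta>0$, so we may assume $\delta>0$. Primes denote the matrices built from $P'$. The bisection depends only on the agent. Applying Lemma 1 in both environments, for all $\|g\|\le1$, gives $\|G_\gamma-G'_\gamma\|\le14h^2\delta$. Since $T'_\gamma D'_\gamma=0$, equation (3) yields

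$$\gamma\|T_\gamma(P'-P)\|=\|(G_\gamma-G'_\gamma)SD'_\gamma\|\le28h^2\delta.$$

(c) By (3), $\operatorname{range}D'_\gamma\subset\operatorname{range}D_\gamma$. A decomposition (4) for $P'$ therefore gives one for $P$ with the same $A$. ∎

It remains to understand the subspace $\mathcal U_\Gamma=\bigcap_{\gamma\in\Gamma}\ker T_\gamma$. Define

$$\mathcal N_j=\{g\in\mathbb R^n: CM^tg=0\text{ for }0\le t<j\},\qquad\mathcal W=\bigcap_{j\ge0}\mathcal N_j,$$

and let $\nu$ be the smallest index with $\mathcal N_\nu=\mathcal W$.

**Lemma 3.** The space $\mathcal W$ is the largest subspace with $P\mathcal W\subset E\mathcal W$. It contains $\mathbf 1$ and is invariant under $M$. Moreover, $\mathcal N_0\supsetneq\dots\supsetneq\mathcal N_\nu$, so $\nu\le n-\dim\mathcal W\le n-1$.

*Proof.* Applying $S$ shows that $Pg=Ew$ holds exactly when $w=Mg$ and $Cg=0$. Thus a subspace $\mathcal V$ satisfies $P\mathcal V\subset E\mathcal V$ exactly when it is $M$-invariant and lies in $\ker C$. The largest such subspace is $\mathcal W$, and $\operatorname{span}\{\mathbf 1\}$ is one of them.

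Finally, $\mathcal N_{j+1}=\{g\in\ker C:Mg\in\mathcal N_j\}$. Once two consecutive spaces agree, the chain is therefore constant. ∎

**Remark 2.** For $g\in\mathcal W$, every policy gives $\mathbb E[g(s_t)\mid s_0]=(M^tg)(s_0)$. We call $\mathcal W$ the *exogenous space*. The spaces $\mathcal N_j$ form the classical unobservability chain of the pair $(C,M)$ [5]. The passage from resolvents to powers in the next lemma is familiar from rational Krylov methods [15].

Put $q(z)=\prod_{i}(1-\gamma_iz)$ and $\omega_i=\prod_{j\ne i}(\gamma_i-\gamma_j)^{-1}$.

**Lemma 4.** For $u\in\mathbb R^{nm}$, let $g=q(M)^{-1}Su$. Then

$$CM^tg=\sum_{i=1}^k\omega_i\gamma_i^{k-2-t}\,T_{\gamma_i}u,\qquad0\le t\le k-2.\tag{5}$$

The map $u\mapsto g$ is an isomorphism from $\mathcal U_\Gamma$ onto $\mathcal N_{k-1}$. We have $E\mathcal W\subset\ker T_\gamma$ for every $\gamma$, and $\mathcal U_\Gamma=E\mathcal W$ if and only if $k>\nu$.

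*Proof.* For $0\le t\le k-2$,

$$\sum_i\omega_i\gamma_i^{k-2-t}=0,\qquad\sum_i\frac{\omega_i\gamma_i^{k-1-t}}{1-\gamma_iz}=\frac{z^t}{q(z)}.$$

The first sum is a divided difference of order $k-1$ of a polynomial of lower degree. The second is a partial fraction expansion. Substituting $T_\gamma u=(I-ES)u+\gamma CR_\gamma Su$ into the right side of (5) and using these identities proves (5).

In particular, $u\in\mathcal U_\Gamma$ implies $g\in\mathcal N_{k-1}$. If also $g=0$, then $Su=0$, and so $u=T_{\gamma_1}u=0$. The map is therefore injective.

Given $g\in\mathcal N_{k-1}$, set $f=q(M)g$ and $u=Ef-G_{\gamma_1}f$. Then $Su=f$, and

$$T_{\gamma_i}u=(G_{\gamma_i}-G_{\gamma_1})f=(\gamma_i-\gamma_1)\,CR_{\gamma_i}R_{\gamma_1}q(M)g.$$

This is zero for $i=1$. It is also zero for $i\ne1$, because $R_{\gamma_i}R_{\gamma_1}q(M)$ is then a polynomial of degree $k-2$ in $M$. The map is therefore onto.

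For $w\in\mathcal W$ we have $R_\gamma w\in\mathcal W$, so $T_\gamma Ew=G_\gamma w=0$. The last claim follows by comparing dimensions. ∎

We can now describe what an optimal agent knows about its environment. The case $k=1$ of part (a) is due to Batra [1].

**Theorem 1.** Let $P$ be any kernel and let $\Gamma$ consist of any $k$ discount factors.

(a) The region $\mathcal P_\Gamma$ consists of the kernels $P'$ for which all columns of $P'-P$ lie in $\mathcal U_\Gamma$. It is a polytope of dimension at most $(n-1)\dim\mathcal N_{k-1}$, with equality if all entries of $P$ are positive.

(b) If $k>\nu$, and in particular if $k\ge n$, then $\mathcal P_\Gamma$ equals

$$\mathcal P_\infty=\{\text{kernels }P+EZ:\text{ all columns of }Z\text{ lie in }\mathcal W\}.$$

If $P$ is positive and $k\le\nu$, then $\mathcal P_\Gamma$ is strictly larger.

(c) All kernels in $\mathcal P_\infty$ have the same optimal actions for every task (1). The same holds for every finite-horizon task with time-dependent rewards $r_t(s,a)$.

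(d) We have $\mathcal P_\infty=\{P\}$ if $\min_aP(s'\mid s,a)=0$ for all $s,s'$. This also holds if $\mathcal W=\operatorname{span}\{\mathbf 1\}$ and every column of $P$ contains a zero.

*Proof.* (a) By Lemma 2(b) and (c), $\mathcal P_\Gamma$ is the set of kernels with zero mismatch. The matrices with columns in $\mathcal U_\Gamma$ and zero row sums form a space of dimension $(n-1)\dim\mathcal U_\Gamma$. If $P$ is positive, adding any sufficiently small element of this space to $P$ gives a kernel. Lemma 4 supplies $\dim\mathcal U_\Gamma$.

(b) This follows from (a) and Lemmas 3 and 4.

(c) Discounted tasks are covered by Lemma 2(c), since $E\mathcal W\subset\ker T_\gamma$. For a finite horizon, we show by backward induction that the optimal values satisfy $V'_t-V_t\in\mathcal W$. The difference is zero at the terminal time. If it lies in $\mathcal W$ at time $t+1$, then

$$Q'_t-Q_t=P(V'_{t+1}-V_{t+1})+EZV'_{t+1}=Ew$$

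for some $w\in\mathcal W$. The maximizing actions thus agree, and $V'_t-V_t=w$.

(d) In both cases, $P+EZ\ge0$ forces $Z\ge0$. Since the rows of $Z$ sum to zero, $Z=0$. ∎

Theorem 1 has the following consequences.

- For positive kernels, the dimension of the ambiguity depends only on how many discount factors are used. Each new one lowers it by at least $n-1$ until $\mathcal P_\infty$ is reached.
- For almost every kernel, the $n(m-1)$ non-default rows of $C$ span $\mathbf 1^\perp$. Then $\nu=1$, and two discount factors determine $P$ up to adding one common vector to all rows.
- Any $n$ discount factors reveal as much as all discounted and finite-horizon tasks together.

### 3.2 Extensions

#### 3.2.1 Agents with regret

Suppose $k>\nu\ge1$, and define the *influence*

$$\kappa=\min\Big\{\max_{0\le t\le k-2}\|CM^tg\|:\ \operatorname{dist}(g,\mathcal W)=1\Big\}.$$

It is positive, because the inner maximum is a norm on $\mathbb R^n/\mathcal W$.

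**Theorem 2.** For a kernel $P'$, let $\Delta=P'-P$ and

$$\rho=\Big(1+\frac{2^{k+1}h_{\gamma_1}\sum_i|\omega_i|}{\kappa}\Big)\mu(P').$$

Then $\operatorname{dist}(\Delta v,E\mathcal W)\le\rho$ for all $\|v\|\le1$. If $\mathcal W=\operatorname{span}\{\mathbf 1\}$ and some two rows of $P$ have disjoint supports, then $\|P'-P\|\le4\rho$.

*Proof.* Apply (5) to $u=\Delta v$. It gives $\operatorname{dist}(g,\mathcal W)\le\mu(P')\sum_i|\omega_i|/\kappa$. The matrix $q(M)$ preserves $\mathcal W$ and has norm at most $2^k$. Hence $Su=w+e$ with $w\in\mathcal W$ and $\|e\|\le2^k\operatorname{dist}(g,\mathcal W)$. By (2),

$$u=T_{\gamma_1}u+Ew+D_{\gamma_1}R_{\gamma_1}e.$$

Since $\|D_{\gamma_1}R_{\gamma_1}\|\le2h_{\gamma_1}$, the first claim follows.

If $\mathcal W=\operatorname{span}\{\mathbf 1\}$, it follows that any two rows of $\Delta$ differ by at most $2\rho$ in $\ell_1$. Let $x,y$ index rows of $P$ with disjoint supports. The row $\Delta_x$ can be negative only on the support of $P_x$, and $\Delta_y\ge0$ there. The negative part of $\Delta_x$ is thus bounded by the positive part of $\Delta_y-\Delta_x$. All rows of $\Delta$ sum to zero, so this positive part has mass at most $\rho$, and $\|\Delta_x\|_1\le2\rho$. Every row therefore has norm at most $4\rho$. ∎

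For example, take $\nu=1$ and $\Gamma=\{1/3,2/3\}$. Lemma 2 then gives $\rho=O(\delta/\kappa)$ for every kernel compatible with the agent, and $\rho=O(n\delta/\kappa)$ for $\hat P$, with absolute constants. The error vanishes with the regret even though the effective horizon never exceeds three.

#### 3.2.2 State rewards

The probes use action costs. In the exact setting, these are generically unnecessary.

**Theorem 3.** Let $n\ge4$ and $m<n$, and fix $\Gamma$. For almost every $P$ the following holds. If $P'$ has the same sets of optimal actions as $P$ for all state rewards $r=Eg$ and all $\gamma\in\Gamma$, then $P'\in\mathcal P_\Gamma$. For $k\ge2$, this means that $P'=P+\mathbf 1w^T$ for some $w\in\mathbb R^n$.

*Proof.* Call $P_{s,a}-P_{s,a'}$, for $a\ne a'$ and up to sign, a *difference* at $s$. Write $P_\pi$ for the transition matrix of a deterministic policy $\pi$. Almost every $P$ has the following properties.

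1. $\ker C=\operatorname{span}\{\mathbf 1\}$, and the $m$ rows of each state are affinely independent.
2. Any two distinct differences are linearly independent. So are any three that do not all belong to one state.
3. $(P_{s,\pi(s)}-P_{s,a})(I-\gamma P_\pi)^{-1}e_t\ne0$ for all $\pi,s,t$, all $a\ne\pi(s)$ and all $\gamma\in\Gamma$.

For property 2, the pairs of rows involved form no cycle, so their differences vary freely in $\mathbf 1^\perp$, which has dimension at least three. For property 3, the vector $(I-\gamma P_\pi)^{-1}e_t$ is not constant and does not depend on the row $P_{s,a}$.

Fix $\gamma\in\Gamma$ and define

$$K_\pi=\{v:P_{s,\pi(s)}v\ge P_{s,a}v\text{ for all }s,a\},\qquad X_\pi=(I-\gamma P'_\pi)^{-1}(I-\gamma P_\pi).$$

If $v\in K_\pi$, then $v$ is the optimal value in $P$ of the state reward $(I-\gamma P_\pi)v$, and $\pi$ is optimal. By hypothesis, the optimal value of this reward in $P'$ is $X_\pi v$.

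The full-dimensional cones $K_\pi$ are the maximal cones of the normal fan of the polytope $\sum_s\operatorname{conv}\{P_{s,a}\}_a$. Any two are linked by a chain of cones sharing facets. We show that $X_\pi=X_\tau$ whenever $K_\pi$ and $K_\tau$ share a facet $F$.

By property 2, $\pi$ and $\tau$ differ at a single state $t$, and $F$ spans $\ker d$ for the corresponding difference $d$. Both policies are optimal on $F$, so $X_\pi-X_\tau=yd$ for a column vector $y$. Comparing the rows other than $t$ in the equations defining $X_\pi$ and $X_\tau$ gives $(I-\gamma P'_\pi)y=\alpha e_t$ for a scalar $\alpha$. Equivalently,

$$y=\alpha X_\pi(I-\gamma P_\pi)^{-1}e_t.\tag{6}$$

Some facet $F_0$ of $F$ is cut out by a difference $c=P_{s,\pi(s)}-P_{s,a}$ with $s\ne t$. Otherwise $F$ would contain the subspace on which all actions at $t$ tie, which has dimension $n-m+1\ge2$. This is impossible, since every subspace contained in $K_\pi$ lies in $\ker C$.

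The face $F_0$ has codimension two, so it lies in a second facet of $K_\pi$. The normal of that facet is a difference in $\operatorname{span}\{c,d\}$ other than $d$. By property 2, it is $c$. The same holds for $K_\tau$.

On these two facets, $\pi(s)$ and $a$ are both optimal in $P$, and hence in $P'$. With $c'=P'_{s,\pi(s)}-P'_{s,a}$, we obtain

$$c'X_\pi=\lambda c,\qquad c'X_\tau=\tilde\lambda c$$

for some scalars $\lambda,\tilde\lambda$. Here $\lambda\ne0$, because $a$ is not optimal in the interior of $K_\pi$. Subtracting gives $(c'y)d=(\lambda-\tilde\lambda)c$, so $c'y=0$. Equation (6) and property 3 now force $\alpha=0$.

All full-dimensional cones thus share one matrix $X$. By property 1, every pair $(s,a)$ is used by the policy of one such cone. Hence $D'_\gamma X=D_\gamma$. Since $X$ is invertible, $T_\gamma D'_\gamma=0$. Equation (3) and Theorem 1 complete the proof. ∎

#### 3.2.3 Inverse reinforcement learning

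The same subspaces govern the problem in which $P$ is known and $r$ is not. At a known temperature, two rewards induce the same entropy-regularized optimal policy exactly when they differ by an element of $\operatorname{range}D_\gamma$ [2, Theorem 1]. Experts with discount factors $\Gamma$ therefore determine the reward modulo $\mathcal U_\Gamma$. Lemmas 3 and 4 give two conclusions.

- Some set of discount factors identifies the reward up to a constant if and only if $\mathcal W=\operatorname{span}\{\mathbf 1\}$. Exactly $\nu+1$ are then needed.
- The experts determine the regularized policy at a new discount factor if and only if $\mathcal N_{k-1}=\mathcal N_k$, that is, $k>\nu$.

Rolland et al. [14] gave block-rank tests for these properties and reduced the identifiability test for two discount factors to $\operatorname{rank}C=n-1$. They also showed that exogenous state variables prevent identification, and that two discount factors transfer to a third under a commutativity assumption. The conclusions above show that $\mathcal W$ is the only obstruction, and they give the required number of experts in every environment.

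## 4 Number of Discount Factors Needed for Planning

Exact identification may require $n$ discount factors, and Theorem 2 depends on $\kappa$. Both dependences disappear if the model is judged by the quality of its plans.

**Definition 2.** A kernel $P'$ is an *$(H,\varepsilon)$-model* of $P$ if, for all $r$ and all $\gamma\le1-1/H$, every policy that is optimal in $P'$ has regret at most $\varepsilon\|r\|$ in $P$ from every state.

**Theorem 4.** Let $H\ge2$, $0<\varepsilon\le1$ and $\ell=\lceil\log_4(32H^3/\varepsilon)\rceil$. There is an explicit set $\Gamma\subset(0,1-1/H)$ of size $\ell\lceil\log_2H\rceil$ with the following property, for all $n$, $m$ and $P$. If an agent is $\delta$-optimal on $\Gamma$ in $P$ and

$$\delta\le\delta_0:=\frac{\varepsilon}{1792\,\ell^3H^4},$$

then every kernel in which it is also $\delta$-optimal on $\Gamma$ is an $(H,\varepsilon)$-model of $P$. If $0<\delta\le\delta_0/n$, then so is the extracted kernel $\hat P$.

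*Proof.* Let $J=\lceil\log_2H\rceil$ and $\theta=H^{-1/J}$, so that $1/2\le\theta\le3/4$. Cover $[0,1-1/H]$ by the intervals $[1-\theta^j,1-\theta^{j+1}]$ for $0\le j<J$. Let $\Gamma$ consist of the $\ell$ Chebyshev nodes of the first kind in each interval.

The smallest node is $(1-\theta)\sin^2(\pi/(4\ell))\ge1/(16\ell^2)$. Hence $c_\Gamma\le448\ell^2H^2$. By Lemma 2, each kernel $P'$ in the statement has $\mu(P')\le\varepsilon/(4\ell H^2)$. Put $\Delta=P'-P$.

We first extend the mismatch bound to all discount factors in the range. Fix $\|v\|\le1$ and a coordinate $\phi(\gamma)$ of $T_\gamma\Delta v$. On the $j$th interval, let $h=\theta^{-j-1}\le H$. The interval has length at most $1/h$, and $\|R_\gamma\|\le h$ on it. Since

$$\frac{d^\ell}{d\gamma^\ell}(\gamma R_\gamma)=\ell!\,M^{\ell-1}R_\gamma^{\ell+1},$$

we have $|\phi^{(\ell)}|/\ell!\le4h^{\ell+1}$ there.

Chebyshev interpolation on an interval of length $\lambda$ has error at most $2(\lambda/4)^\ell\max|\phi^{(\ell)}|/\ell!$. Its Lebesgue constant is at most $1+\frac2\pi\log\ell\le\ell$ [13]. Therefore

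$$\|T_\gamma\Delta\|\le\ell\mu(P')+8H4^{-\ell}\le\frac{\varepsilon}{2H^2}\qquad\text{for all }\gamma\le1-1/H.\tag{7}$$

Now fix a task in this range and write $r=D'_\gamma V'+A'$ as in (4), where $\|V'\|\le H\|r\|$. Let $e=\gamma T_\gamma\Delta V'$. By (2),

$$r+e=D_\gamma(V'-\gamma R_\gamma S\Delta V')+A'.$$

Every policy that is optimal for $r$ in $P'$ is thus optimal for $r+e$ in $P$. Its regret for $r$ in $P$ is at most $2H\|e\|$, which is at most $\varepsilon\|r\|$ by (7). ∎

This number of discount factors cannot be reduced by more than a constant factor, even for an exactly optimal agent.

**Theorem 5.** Let $H\ge2^{12}$ and let $\Gamma\subset(0,1)$ have $k$ elements. There are two-action kernels $P^+$ and $P^-$ on a common finite state space with the following properties.

(a) They have the same optimal actions for all rewards and all discount factors in $\Gamma$.

(b) For some task with $\|r\|=1$ and $\gamma\le1-1/H$, every policy has regret at least

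$$\tfrac1{10}H^{1/4}\exp(-60k/\log H)$$

in one of them.

Consequently, for $H>10^8$ and $0<\varepsilon\le1$, no procedure can extract an $(H,\varepsilon)$-model in every environment from optimal actions on $\Gamma$ unless $k>\frac1{480}\log H\log(H/\varepsilon)$.

*Proof.* We construct a polynomial that vanishes at the rescaled elements of $\Gamma$, and then encode its coefficients in transition probabilities.

Let $\beta=1-1/H$ and $z_i=\beta\gamma_i$, and consider the Blaschke product

$$B(z)=\prod_{i=1}^k\frac{z-z_i}{1-z_iz}.$$

We use an averaging argument of the kind introduced by Newman [9]. In the coordinate $x=\operatorname{artanh}z$, we have $|B|=\prod_i|\tanh(x-x_i)|$, and

$$\int_{\mathbb R}-\log|\tanh x|\,dx=\frac{\pi^2}{4}.$$

Let $\gamma$ range over $[1-H^{-5/6},1-1/H]$. Then $x=\operatorname{artanh}(\beta\gamma)$ covers an interval of length at least $\frac12\log(H^{1/6}/2)\ge\frac1{24}\log H$. Since $6\pi^2<60$, some $\gamma$ in this range satisfies

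$$|B(z_*)|\ge\exp(-60k/\log H),\qquad z_*=\beta\gamma.$$

The function $F(z)=B(z)\sqrt{1-z_*^2}/(1-z_*z)$ has mean square $1$ on the unit circle. Its Taylor coefficients are therefore at most $1$ in modulus. Also $1-z_*^2\le4(1-\gamma)$, so

$$|F(z_*)|\ge\frac{|B(z_*)|}{2\sqrt{1-\gamma}}.$$

The quotient $F(z)/\prod_i(z-z_i)$ is analytic in a disc of radius greater than $1$. Multiply its Taylor polynomials by $\frac34\prod_i(z-z_i)$. The resulting real polynomials converge to $\frac34F$ uniformly on the closed unit disc. Hence one of them, $p(z)=\sum_{t=1}^Nu_tz^{t-1}$, satisfies

$$|u_t|\le1,\qquad p(z_i)=0,\qquad|p(z_*)|\ge\frac{|B(z_*)|}{4\sqrt{1-\gamma}}.\tag{8}$$

We now define kernels $P^\chi$ for $\chi\in\{-1,0,1\}$. The states are $0,1,\dots,N$ and two absorbing states $+$ and $-$. Actions matter only in state $0$.

- In state $0$, the default action leads to $+$ or $-$ with equal probability. The other action leads to state $1$.
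- From $1\le t<N$, the next state is $t+1$ with probability $\beta$, and $\pm$ with probability $(1\pm\chi u_t)/(2H)$.
- From $N$, the next state is $\pm$ with probability $(1\pm\chi u_N/H)/2$.

Extend $u$ by zero to all states. Every column of $P^\chi-P^0$ is a multiple of $Eu$. For the kernel $P^0$, the vector $T_{\gamma_i}Eu=\gamma_iCR_{\gamma_i}u$ has only one possibly nonzero entry, which equals $\gamma_ip(z_i)=0$. Lemma 2(c) proves (a).

For (b), take the discount factor $\gamma$ chosen above. Give reward $\pm1$ in the states $\pm$ and zero elsewhere. In state $0$, the default action has value $0$ and the other action has value $\chi Q$, where

$$Q=\frac{\gamma^2p(z_*)}{H(1-\gamma)}.$$

By (8) and $1-\gamma\le H^{-5/6}$,

$$|Q|\ge\frac{\gamma^2|B(z_*)|}{4H(1-\gamma)^{3/2}}\ge\frac15H^{1/4}|B(z_*)|.$$

The optimal actions in $P^+$ and $P^-$ are opposite, so every policy loses at least $|Q|/2$ in one of them.

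Finally, if $k\le\frac1{480}\log H\log(H/\varepsilon)$, this loss is at least $(H\varepsilon)^{1/8}/10$. For $H>10^8$, it exceeds $\varepsilon$. By (a), an extraction procedure receives the same data in both environments, so it fails in one of them. ∎

## 5 Examples

Both examples below are computed exactly. Mixing a kernel with the uniform kernel, with weight $\lambda\in(0,1)$, multiplies $CM^t$ by $(1-\lambda)^{t+1}$. This preserves the spaces $\mathcal N_j$ and makes the kernel positive, so that Theorem 1(a) holds with equality.

### 5.1 Example 1

Let the default dynamics be the simple random walk on a cycle with $n\ge3$ states. The second action differs only in state $n$, where it stays put. The only nonzero row of $C$ is $e_n^T(I-M)$.

The symmetric matrix $M$ has the distinct eigenvalues $\cos(2\pi j/n)$ for $0\le j\le\lfloor n/2\rfloor$. The projection of $e_n$ onto each eigenspace is a nonzero cosine vector. The vectors $M^t(I-M)e_n$ therefore span the $\lfloor n/2\rfloor$ nonconstant cosines. It follows that $\nu=\lfloor n/2\rfloor$ and

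$$\mathcal W=\operatorname{span}\{\mathbf 1\}\oplus\{g:g(s)=-g(n-s)\text{ for all }s\bmod n\}.$$

The second summand has dimension $\lfloor(n-1)/2\rfloor$. It is the space of $\sigma$-independent eigenvectors found in [6]. Here it records that pausing in state $n$ cannot favor one side of the cycle over the other.

### 5.2 Example 2

Now let the default action move from $s$ to $s+1$ modulo $n$. The second action again differs only by staying in state $n$. Then

$$\mathcal N_j=\{g:g(n)=g(1)=\dots=g(j)\},\qquad0\le j\le n-1,$$

so $\nu=n-1$. After mixing with the uniform kernel,

$$\dim\mathcal P_\Gamma=(n-1)(n-k+1),\qquad1\le k\le n.$$

Each new discount factor removes exactly $n-1$ dimensions, and the bound of $n$ discount factors in Theorem 1(b) is attained.

## 6 Concluding Remarks

Ordinary discounted tasks force a world model once the horizon varies along with the reward. The model errors that are invisible at one discount factor rotate as that factor changes, and only exogenous errors are invisible at all of them. Removing the rest takes exactly $\nu+1\le n$ discount factors for a positive kernel. Planning with regret $\varepsilon$ up to a large horizon $H$ takes $\Theta(\log H\log(H/\varepsilon))$ discount factors in the worst case over environments.

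The results concern finite, fully observed environments and regret bounds that hold from every starting state. For state rewards, we have treated only generic kernels and exact optimal-action sets. A stable version of Theorem 3, and an extension to partial observability, remain open.
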